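# A critical exponent for the active set of $H^2$-bounded optimal controls with nonconvex $L^q$ costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider elliptic optimal control problems in dimensions two and three with an $L^q$ cost, $0<q<1$, under the bound $\|u-\varepsilon\Delta u\|_{L^2}\le M$, which guarantees existence. We show that the way an optimal control switches off inside the domain changes at an exponent $q_*\in(1/2,\,0.55]$, independent of the dimension and of the data. If $q>q_*$, the set where the control is nonzero is never locally a Lipschitz epigraph. If $q>2/3$, the control changes sign near every boundary point of its support. If $2/5<q<q_*$, a range that contains $q=1/2$, the boundary is $C^{1,1/5}$ wherever the control is close to a half-space profile at a small scale. In this range every Lipschitz piece of the boundary is $C^{1,1/5}$ outside a closed null set, and on convex domains such pieces occur for an open set of data. We also obtain the optimal Hölder regularity of the controls for $q\ne2/3$.

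## 1. Introduction

Sparse optimal control aims to select the region in which a control acts. Stadler [17] used an $L^1$ cost for this purpose, and Ito and Kunisch [14] studied the nonconvex costs $\int|u|^q$, $0\le q<1$. Merino [16] treated the latter by a difference-of-convex method and computed the supports for several exponents.

With only an $L^2$ Tikhonov term such problems may have no solution; see [18] for $q=0$. Existence is obtained in [16, Theorems 2 and 5] by bounding $u-\varepsilon\Delta u$ in $L^2$. Controls in this class are continuous, so they cannot jump to zero as the unconstrained optimality system suggests. We ask how they reach zero, and whether they act on a region with a reasonable boundary.

The question leads to the functional $\int\frac12|D^2u|^2+|u|^q$. Its second-order counterpart was studied by Alt and Phillips [2], using the maximum principle. In fourth order, the two endpoint exponents behave differently.

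- For $q=1$ in one dimension, minimizers change sign infinitely often before they vanish (Berkovitz and Pollard [3]). This is a form of Fuller's phenomenon [9].
- For $q=0$ there are one-signed half-space solutions. See Grunau and Müller [13], Lamboley and Nahon [15] for regularity in the plane, and [6, 1] for related problems.

We are not aware of a free boundary theory for $0<q<1$.

The Euler equation has a one-signed half-space power solution exactly when $q<2/3$, which suggests a transition at $2/3$. We prove that the transition occurs earlier. Beyond an exponent $q_*\le0.55$ it is cheaper to overshoot zero and come back. The widely used exponent $1/2$ lies just below $q_*$.

Several ideas come from elsewhere. The regularity estimate follows Giaquinta and Giusti [11], and nondegeneracy is proved by an energy argument in the spirit of Bernis [4]. The improvement of flatness follows Evans's scheme for quasiconvex integrals [7]. A threshold of similar type was found numerically for the thin film equation in [8].

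Section 2 reduces the control problem to a free boundary problem. Section 3 constructs $q_*$. Section 4 treats flat points, and Section 5 treats Lipschitz points and oscillation. Section 6 shows that regular points occur.

### 1.1 Setting of the problem

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $Ay=-\operatorname{div}((a_{ij})\nabla y)+c_0y$ be symmetric and uniformly elliptic, with Lipschitz $a_{ij}$ and $0\le c_0\in L^\infty(\Omega)$. Denote by $S$ its solution operator with zero Dirichlet data. Given $f,y_d\in L^2(\Omega)$, $q\in(0,1)$ and $\alpha,\beta,\varepsilon,M>0$, consider

$$\min_{u\in U_{ad}}J(u):=F(u)+\beta\int_\Omega|u|^q,\qquad F(u)=\tfrac12\|S(u+f)-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2,\tag{P}$$

where

$$U_{ad}=\{u\in H_0^1(\Omega):\|Ku\|_{L^2}\le M\},\qquad Ku=u-\varepsilon\Delta u .$$

The set $U_{ad}$ is compact in $L^2(\Omega)$, so (P) has a solution. Its elements are bounded and belong to $H^2_{\rm loc}(\Omega)\subset C(\Omega)$. Throughout,

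$$s=\frac4{2-q}\in(2,4),\qquad\text{so that}\quad qs=2s-4 .$$

A point $x_0\in\Omega\cap\partial\{\bar u\ne0\}$ is a *Lipschitz point* of $\bar u$ if near $x_0$, after a rotation,
$$\{\bar u\neq0\}=\{x_n>\psi(x')\}$$
with $\psi$ Lipschitz. It is a *regular point* if moreover $\psi\in C^{1,1/5}$ and $|\bar u|=Cd^{\,s}(1+O(d^{1/5}))$ near $x_0$, where $C>0$ and $d=\operatorname{dist}(\cdot,\{\bar u=0\})$.

**Theorem 1.** *There is an absolute constant $q_*$ with $1/2<q_*\le0.55$ such that the following holds.*

1. *If $q>q_*$, no solution of (P) has a Lipschitz point.*
2. *If $q>2/3$, every solution $\bar u$ takes both signs in every neighborhood of every point of $\Omega\cap\partial(\operatorname{supp}\bar u)$.*
3. *If $2/5<q<q_*$, the regular points of a solution form a relatively open subset of its Lipschitz points, whose complement in that set is $\mathcal H^{n-1}$-null.*
4. *Let $2/5<q<q_*$ and let $\Omega$ be convex. For all $A,f,\alpha,\beta,\varepsilon$ there is a nonempty open set of pairs $(y_d,M)\in L^2(\Omega)\times(0,\infty)$ for which every solution has regular points.*

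**Theorem 2.** *Let $q\ne2/3$. Every solution $\bar u$ of (P) belongs to the Hölder class $C^s_{\rm loc}(\Omega)$. It is not of class $C^{s'}$, for any $s'>s$, near any point of $\Omega\cap\partial(\operatorname{supp}\bar u)$.*

Theorem 2 is proved in Section 2. The proof of Theorem 1 is completed in Sections 5 and 6.

## 2. The Associated Free Boundary Problem

Define

$$E(u;G)=\int_G\tfrac12|D^2u|^2+|u|^q,\qquad u_{x,r}(z)=r^{-s}u(x+rz).$$

Statements about $E$ are made for $n\in\{1,2,3\}$. On a ball $B_r$ we consider the inequality

$$E(u;B_r)\le E(u+\varphi;B_r)+\delta\int(1+|D^2u|)|\varphi|+\omega E(\varphi;B_r)\qquad\forall\varphi\in H_0^2(B_r).\tag{2.1}$$

A function $u\in H^2(B_1)$ is a *$\delta$-minimizer* if (2.1) holds with $\omega=\delta r$ on every ball of radius $r$ contained in $B_1$. Then $u_{x,r}$ is a $\delta r^\gamma$-minimizer whenever $B_r(x)\subset B_1$, where $\gamma=\min\{1,4-s\}$.

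A *minimizer* satisfies (2.1) with $\delta=\omega=0$ on all balls. Passing to the limit with $\varphi$ fixed shows that weak $H^2$ limits of $\delta_k$-minimizers with $\delta_k\to0$ are minimizers.

**Lemma 1.** *Let $\bar u\ne0$ solve (P). Then $\|K\bar u\|_{L^2}=M$, and there is $\kappa>0$ such that $u=\bar u/\kappa$ satisfies*

$$\big|\Delta^2u+q|u|^{q-1}\operatorname{sign}u\big|\le C(1+|\Delta u|)\quad\text{in }\{u\neq0\}.\tag{2.2}$$

*Moreover, (2.1) holds on all small balls centered in a given compact subset of $\Omega$, with $\delta=C$ and $\omega=C(r^2+E(u;B_r))$.*

*Proof.* Norms in this proof are $L^2$ norms unless indicated. With $t(v)=\|K\bar u\|/\|Kv\|$, the function $v\mapsto J(t(v)v)$ is minimal at $\bar u$. Put
$$\lambda=-\|K\bar u\|^{-2}\,\tfrac{d}{dt}J(t\bar u)\big|_{t=1}.$$
Then $\lambda\ge0$, because $t\bar u$ is admissible for $0\le t\le1$. Variations supported in $\{\bar u\ne0\}$ give

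$$\lambda K^2\bar u+\beta q|\bar u|^{q-1}\operatorname{sign}\bar u+F'(\bar u)=0\quad\text{there,}$$

where $F'(\bar u)\in L^\infty(\Omega)$. If $\lambda=0$, then $|\bar u|$ omits an interval $(0,\rho)$, which is impossible for a nonzero $H_0^1$ function. Hence $\lambda>0$, and the constraint is active. The choice $\kappa^{2-q}=\beta/(\lambda\varepsilon^2)$ gives (2.2).

To prove (2.1) we may assume $E(u+\varphi;B_r)\le e:=E(u;B_r)$, so that $E(\varphi;B_r)\le4e$. Let $X$ and $Y$ be the increments of $\frac12\|K\cdot\|^2$ and of $\int|\cdot|^q$ from $\bar u$ to $v=\bar u+\kappa\varphi$. Then
$$X^2+Y^2\le C(e+r^n)E(\varphi;B_r).$$
Since $t(v)=1-X/M^2+O(X^2)$, expanding $J(t(v)v)\ge J(\bar u)$ gives

$$\lambda X+\beta Y\ge-C\big(\|\varphi\|_{L^1}+\|\varphi\|^2+X^2+Y^2\big).$$

On the other hand, integration by parts and Poincaré's inequality give

$$\lambda X+\beta Y=\beta\kappa^q\big(E(u+\varphi;B_r)-e\big)+O\Big(\int(1+|\Delta u|)|\varphi|+r^2E(\varphi;B_r)\Big).\qquad∎$$

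**Lemma 2.** *Suppose that (2.1) holds on all balls in $B_1$ with $\delta\le1$ and $\omega\le\frac12$, and that $\|u\|_{H^2(B_1)}\le C_0$. There is $\sigma=\sigma(q)>0$ such that:*

1. *$u$ is bounded, in terms of $C_0$, in $C^{2,\sigma}(B_{1/2})$, and in $C^s(B_{1/2})$ if $s\ne3$.*
2. *If $x\in B_{1/2}$, $r\le\frac14$ and $u$ vanishes on a ball of radius $\theta r$ in $B_r(x)$, then $\|u_{x,r}\|_{C^{2,\sigma}(B_{1/2})}\le C(\theta,C_0)$.*

*Proof.* Let $u+\varphi$ be the biharmonic replacement of $u$ in $B_r$. Then
$$E(u+\varphi;B_r)-E(u;B_r)\le-\tfrac12\int|D^2\varphi|^2+\int|\varphi|^q .$$
From (2.1), the bound $\|\varphi\|_{L^2}\le Cr^2\|D^2\varphi\|_{L^2}$, and the inequalities of Hölder and Young, we get

$$\int_{B_r}|D^2\varphi|^2\le Cr^{n+2s-4}+Cr^4\int_{B_r}|D^2u|^2 .\tag{2.3}$$

Interior estimates for biharmonic functions now give
$$\int_{B_\rho}|D^2u|^2\le C\big((\rho/r)^n+r^4\big)\int_{B_r}|D^2u|^2+Cr^n\qquad(\rho<r).$$
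The standard iteration [10, Chapter III] yields $\int_{B_r}|D^2u|^2\le C_\eta r^{n-\eta}$ for every $\eta>0$. So the right side of (2.3) is at most $Cr^{n+2s-4}$.

Let $\Phi(r)$ be the minimum of $\int_{B_r}|D^2(u-\Pi)|^2$ over cubic polynomials $\Pi$. The same comparison gives
$$\Phi(\rho)\le C(\rho/r)^{n+4}\Phi(r)+Cr^{n+2s-4}.$$
Since $2s-4<4$, iteration yields $\Phi(r)\le Cr^{n+2s-4}$. Campanato's characterization of Hölder spaces [5] proves part 1.

In part 2, the affine function $D^2\Pi$ is $O(r^{s-2})$ on the ball where $u$ vanishes, hence on $B_r(x)$. Thus $\|u_{x,r}\|_{H^2(B_1)}\le C$, and part 1 applies to $u_{x,r}$. ∎

In particular, the function $u$ of Lemma 1 satisfies $E(u;B_r)\le Cr^n$. Therefore

$$u_{x,r}\text{ is a }Cr^\gamma\text{-minimizer for small }r,\text{ locally uniformly in }x\in\Omega.\tag{2.4}$$

For $W\in C^2(\overline{B_1})$ put
$$N_W(\varphi;G)=\int_G|D^2\varphi|^2+\varphi^2(|W|+|\varphi|)^{q-2}.$$
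We call $W$ *stable* if, for some $c_1>0$,

$$E(W+\varphi;B_1)-E(W;B_1)\ge c_1N_W(\varphi;B_1)\qquad\forall\varphi\in H^2_0(B_1).$$

The function $W=0$ is stable for every $q$.

**Lemma 3.** *Let $W$ be stable and let $u$ be a $\delta$-minimizer with $\delta$ small. Then*
$$N_W(u-W;B_{1/2})\le C\big(\|u-W\|_{L^2(B_1)}^2+\delta\big).$$
*The constants depend only on $n$, $q$, $c_1$ and $\|W\|_{C^2}$.*

*Proof.* Write $\varphi=u-W$ and $N(\rho)=N_W(\varphi;B_\rho)$. Let $\frac12\le\rho<\rho+h\le1$. Take a standard cutoff $\eta$ between $B_\rho$ and $B_{\rho+h}$, and set $\varphi_1=\eta\varphi$ and $\varphi_2=\varphi-\varphi_1$. Add the stability inequality for $\varphi_1$ to (2.1) with competitor $W+\varphi_2$:

$$c_1N(\rho)\le E(W+\varphi_1)+E(W+\varphi_2)-E(W+\varphi)-E(W)+C\delta\big(1+N(\rho+h)+h^{-4}\|\varphi\|_{L^2}^2\big).$$

The combined integrand of the four energies vanishes outside the annulus. Its quadratic part is $-D^2\varphi_1:D^2\varphi_2$. Its other part is at most $C\varphi^2(|W|+|\varphi|)^{q-2}$, by Taylor's formula where $|\varphi|\le|W|/2$ and trivially elsewhere. Interpolating $\nabla\varphi$ on the annulus, we obtain

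$$N(\rho)\le C\big(N(\rho+h)-N(\rho)\big)+C\delta N(\rho+h)+C\big(h^{-4}\|\varphi\|_{L^2}^2+\delta\big).$$

Adding $CN(\rho)$ to both sides makes the coefficient of $N(\rho+h)$ smaller than one, if $\delta$ is small. Iteration [10, Chapter V] concludes the proof. ∎

**Lemma 4.** *There is $\tau_1>0$ such that every $\delta$-minimizer with $\delta+\|u\|_{L^2(B_1)}\le\tau_1$ vanishes in $B_{1/2}$.*

*Proof.* Suppose $\|u\|_{L^2(B_1)}\le\tau$ and $\delta\le\tau^3$. Lemma 3 with $W=0$ and the Sobolev embedding give $\int_{B_{1/2}}|u|^q\le C\tau^2$ and $\sup_{B_{1/2}}|u|\le C\tau$. Hence $\|u_{0,1/2}\|_{L^2(B_1)}\le C\tau^{2-q/2}$.

For small $\tau$, the function $u_{0,1/2}$ therefore satisfies the same hypotheses with $2^{-\gamma/3}\tau$ in place of $\tau$. Iteration gives $u(0)=0$. Apply this to $u_{x,1/2}$ for each $x\in B_{1/2}$. ∎

*Proof of Theorem 2.* The regularity follows from Lemmas 1 and 2. Let $x_0\in\Omega\cap\partial(\operatorname{supp}u)$. If $u$ were $C^{s'}$ near $x_0$, its Taylor polynomial at $x_0$ would vanish. Then $u_{x_0,r}\to0$, contradicting (2.4) and Lemma 4. ∎

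## 3. The Critical Exponent

In this section $q<2/3$, that is, $s<3$. The function

$$U(x)=c\,x_+^s,\qquad c^{2-q}=\frac{q}{s(s-1)(s-2)(3-s)},\tag{3.1}$$

solves $U''''=-qU^{q-1}$ for $x>0$. A *half-space solution* is a function $U(x\cdot\nu-t)$ with $|\nu|=1$ and $t\in\mathbb R$.

**Theorem 3.** *There is $q_*\in(1/2,\,0.55]$, independent of $n$, such that half-space solutions are minimizers for $0<q<q_*$ and are not minimizers for $q_*<q<2/3$. For $2/5<q<q_*$ they are stable, with $c_1=c_1(q)$.*

### 3.1 The cost and the gain of an overshoot

We work in one dimension. A function with finite energy on a half-line tends to zero together with its derivative, so it can be cut off at arbitrarily small cost. Define

$$V=\min\{E(u;(0,\infty)):u(0)=0,\ u'(0)=1\}.$$

The minimum is attained by the direct method. By scaling, the least cost from the data $(0,p)$ is $V|p|^\mu$, where $\mu=(2s-3)/(s-1)$.

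Where $u\ge0$ and $u'>0$, regard $y=(u')^{3/2}$ as a function of the height $v=u$. The energy becomes $\int\frac29y'^2+v^qy^{-2/3}\,dv$, which is convex in $y$. The function $U$ corresponds to

$$Y(v)=(v/v_0)^a,\qquad a=\tfrac38(2+q)\in(\tfrac34,1),\qquad v_0^{2+q}=\tfrac23a(1-a).$$

For $y\ge0$ such that $y-Y\in H^1(0,\infty)$ has bounded support, set

$$I(y)=\int_0^\infty\tfrac29(y'^2-Y'^2)+v^q(y^{-2/3}-Y^{-2/3})\,dv,\qquad D=-\inf_{y(0)=1}I(y).$$

Thus $D$ is the energy saved by meeting zero with unit slope. By scaling, $I(y)\ge-Dp^\mu$ if $y(0)=p^{3/2}$. The case $p=0$ follows by considering $\max\{y,\eta\}$ with $\eta\downarrow0$.

For $\varphi\in H^2(\mathbb R)$ with compact support, let $\mathcal E(\varphi)$ be the difference of the energies of $U+\varphi$ and $U$.

**Lemma 5.** *Let $p\ge0$ be the slope of $u=U+\varphi$ at its last zero $x_0$. Put*
$$y(v)=\sup\{u'(x)_+^{3/2}:x\ge x_0,\ u(x)=v\}.$$
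*Then*

$$\mathcal E(\varphi)\ge Vp^\mu+I(y)\ge(V-D)p^\mu.\tag{3.2}$$

*Conversely, if $D>V$, then $\mathcal E(\varphi)<0$ for some $\varphi$.*

*Proof.* The energy on $(-\infty,x_0)$ is at least $Vp^\mu$. Each component of $\{x>x_0:u'>0\}$ defines a function $y_i(v)$. It vanishes at those endpoints of its interval that lie in $(0,\infty)$, so its extension by zero is locally $H^1$.

Hence $y=\sup_iy_i$ satisfies $y'^2\le\sum_iy_i'^2$ and $y(0)=p^{3/2}$. Almost every height is attained on some component, and there $y^{-2/3}\le y_i^{-2/3}$. Summing over the components proves (3.2).

If $D>V$, choose $y$ with $y(0)=1$ and $I(y)<-V$. Replacing $y$ by its running maximum, we may assume $y\ge1$. The solution of $u'=y(u)^{2/3}$, $u(0)=0$, eventually agrees with a translate of $U$. Continue it to the left with bounded support and energy close to $V$, and translate. ∎

It remains to compare $D$ and $V$ as functions of $q$.

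**Lemma 6.** *$V$ is nonincreasing on $[\frac12,\frac23)$, and $V(0.55)<1.72$. Moreover $V(q)>1.62$ for $q\le\frac12$ and for $q$ in a neighborhood of $\frac12$.*

*Proof.* *Upper bounds and monotonicity.* The function $x(1-x/2)_+^2$ has maximum $8/27$. For $q\ge\frac12$ it gives
$$V\le1+\tfrac{8\sqrt2}{15}\big(\tfrac8{27}\big)^{q-1/2}<1.76 .$$
At $q=0.55$ this bound is below $1.72$.

Let $u$ be optimal, and suppose $\max|u|=|u(x_1)|\ge1$. On either side of $x_1$ we have
$$|u(x)|\ge1-(k/3)^{1/2}|x-x_1|^{3/2},$$
where $k$ is the integral of $u''^2$ over that side. Each side then costs at least $\frac k2+\frac35(3/k)^{1/3}>1.3$. So either $V>2.6$ or $|u|<1$. This proves the monotonicity. It also shows $V(q)\ge\min\{2.6,V(\frac12)\}$ for $q<\frac12$.

*Shape of an optimal function.* By scaling, the least cost from the data $(m,0)$ is an increasing function of $|m|$. Hence the nonzero critical values of $u$ decrease in modulus as $x$ increases. So $u$ first increases to a height $H$ and then decreases to zero, possibly only at infinity. Let $-p$ be the slope at that zero. The remaining cost is $Vp^\mu<V$, so $p<1$. For $q$ near $\frac12$ we also have $H<1$.

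*Lower bound.* Let $g$ be decreasing and $C^1$ on $(0,H)$, and let $c_2=(\frac53)^{3/5}(\frac52)^{2/5}>1.96$. Where $u'\ge0$, the arithmetic–geometric mean inequality gives

$$\tfrac12u''^2+u^q\ge\big(g(u)u'^{3/2}\big)'+\big[c_2(-g'(u))^{2/5}u^{3q/5}-\tfrac98g(u)^2\big]u'.$$

Take $q=\frac12$ and write $z=v/H$. On the rising piece, and on the reversed falling piece, use respectively

$$g_1=-\frac4{9H}-\frac25\Big((1-z)^{-1/4}-\frac43\Big),\qquad g_2=\frac65\Big(\frac{\pi\sqrt2}4-\Big(\frac z{1-z}\Big)^{1/4}\Big).$$

Both large brackets have mean zero on $(0,1)$. The boundary terms at height $H$ vanish, since $y\in H^1$ gives $y=O((H-v)^{1/2})$. The two pieces therefore cost at least

$$\frac2{9H}-\frac2{15}-\frac H{25}+c_2\,0.1^{2/5}\,\mathrm B(1.3,0.5)\,H^{9/10},$$

$$-\frac{3\pi\sqrt2}{10}\,p^{3/2}-\frac{81}{50}\Big(\frac\pi2-\frac{\pi^2}8\Big)H+2c_2\,0.3^{2/5}H^{9/10}.$$

Here $\mathrm B(1.3,0.5)=1.707\ldots$ is Euler's Beta function. Since $H\le H^{9/10}$, the sum is at least

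$$\frac2{9H}+3.15\,H^{9/10}-0.14-1.34\,p^{3/2}\ \ge\ 1.65-1.34\,p^{3/2}.$$

As $\mu<\frac32$, we get $V(1-p^{3/2})\ge V(1-p^\mu)\ge1.65(1-p^{3/2})$. Thus $V(\frac12)\ge1.65$. With $g_1,g_2$ fixed, the two bounds depend continuously on $q$, uniformly in $H\le1$. This proves the last claim. ∎

**Lemma 7.** *$D$ is strictly increasing on $[\frac12,\frac23)$, and $D(0.55)>1.74$. Moreover $D(q)<1.61$ for $q\le\frac12$ and for $q$ in a neighborhood of $\frac12$.*

*Proof.* *A formula for $D$.* Passing to the running maximum and approximating, we may assume that $y$ is smooth with $y'>0$. Write $y=\xi^a$ and $v=v_0(\xi-\zeta(\xi))$ for $\xi\ge1$. Then $\zeta(1)=1$, and $\zeta$ has bounded support. Define

$$P=\frac{4a^2}{9v_0}=\frac{(2+q)^2}{16}\Big(\frac{32}{(2+q)(2-3q)}\Big)^{\frac1{2+q}},\qquad Q=\frac{8+6q+3q^2}{2(1+q)(2+3q)} .$$

Integrate the term $v^qy^{-2/3}$ by parts. Up to a boundary term at a large $X$, the energy of $y$ is

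$$P\int_1^X\xi^{2a-2}\Big[\frac1{2(1-\zeta')}+\frac{1-a}{1+q}\Big(1-\frac\zeta\xi\Big)^{1+q}\Big]d\xi .$$

The energy of $Y$ is the same expression with $\zeta=0$, integrated over $(0,X)$. The terms linear in $\zeta$ integrate to $-P/2$. With $\Theta_q(z)=\int_0^z(1-(1-t)^q)\,dt\ge0$, we obtain

$$\frac{I(y)}P=-Q+\int_1^\infty\xi^{2a-2}\Big[\frac{\zeta'^2}{2(1-\zeta')}+(1-a)\Theta_q(\zeta/\xi)\Big]d\xi .$$

So $D=P(Q-R)$, where $R\ge0$ is the infimum of the last integral.

We claim that $R$ is also the infimum over the class
$$\zeta(1)=1,\qquad\zeta\ge0,\qquad-1/\xi\le\zeta'\le0.\tag{3.3}$$
Replacing $\zeta$ by the running minimum of $\zeta_+$ does not increase the integral. Next reduce $|\zeta'|$ by $e=(|\zeta'|-1/\xi)_+$. The convex function $\Psi(t)=t^2/(2+2t)$ has $\Psi'(t)\ge3t/8$ on $[0,1]$, so the first term drops by at least $\frac38\int\xi^{2a-3}e$. Since $\Theta_q'(z)\le z$ on $[0,1]$, the second term rises by at most $(1-a)\int\xi^{2a-3}e$, and $1-a<\frac14$.

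Conversely, $\min\{\zeta,(2-\xi/X)_+\}$ restores bounded support at cost $O(X^{2a-3})$. This proves the claim. The choice $\zeta\equiv1$ gives $R\le(1-a)/2$.

*$R$ is nonincreasing on $[\frac12,\frac23)$.* Let $q<\tilde q$, with corresponding exponents $a<\tilde a$, and put $\theta=(3-2\tilde a)/(3-2a)<1$. Given $\zeta$ as in (3.3), let $\tilde\zeta(\xi)=\zeta(\eta)$ with $\eta=\xi^\theta$. Then $\tilde\zeta$ satisfies (3.3), and
$$\xi^{2\tilde a-2}d\xi=\theta^{-1}(\xi/\eta)^2\,\eta^{2a-2}d\eta.$$

Let $t=|\zeta'(\eta)|\le1/\eta$. The inequality $\theta^{-1}(\xi/\eta)^2\Psi(\theta t\eta/\xi)\le\Psi(t)$ is equivalent to $\theta(1-\eta/\xi)t\le1-\theta$. It holds because $\theta(1-\eta/\xi)\le(1-\theta)\log\eta$. So the first term does not increase.

For the second term, note that
$$\frac{\Theta_q(z)}{qz^2}=\int_0^1(1-t)(1-tz)^{q-1}dt$$
increases in $z$ and decreases in $q$. Also $q(1-a)/(3-2a)$ decreases on $[\frac12,\frac23)$, since its logarithmic derivative is at most $2-6+\frac34$. So the second term does not increase either.

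*$D$ is increasing.* On $[\frac12,\frac23)$ we have

$$(2+q)(\log P)'=2-\frac1{2+q}+\frac3{2-3q}-\frac{h(q)}{2+q}>6,\qquad h(q)=\log\frac{32}{(2+q)(2-3q)} .$$

Thus $(\log P)'>2$. Also $Q\ge1$ and $(\log Q)'\ge-\frac23-\frac67$. Hence $P(Q-R_0)$ is strictly increasing for each constant $R_0\in[0,\frac1{32}]$. Since $R\le\frac1{32}$ is nonincreasing, $D$ is strictly increasing.

*Values.* At $q=0.55$ we have $P>1.654$, $Q>1.078$ and $R<0.022$, so $D>1.74$.

On $[0,\frac12]$, up to a constant,

$$\log(PQ)=2\log(2+q)+\log(8+6q+3q^2)-\log(1+q)-\log(2+3q)+\frac{h(q)}{2+q}.$$

The second derivatives of the first four terms are at least $-\frac12$, $-\frac16$, $\frac49$ and $\frac{36}{49}$. The last term is convex, since $h\ge2$ and $h''\ge h'^2$. So $PQ$ is bounded by the larger of its endpoint values, which are $\sqrt2$ and $1.599\ldots$. The last claim follows because $D\le PQ$ and $PQ$ is continuous. ∎

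We define
$$q_*=\sup\{q\in[\tfrac12,\tfrac23):D(q)<V(q)\}.$$
By Lemmas 6 and 7, $\frac12<q_*\le0.55$. Moreover $D<V$ on $(0,q_*)$ and $D>V$ on $(q_*,\frac23)$.

### 3.2 Stability

The linearization at $U$ is $\varphi''''=k_sx^{-4}\varphi$, where

$$k_s=q(1-q)c^{q-2}=\big(\tfrac94-\rho^2\big)\big(\tfrac14-\rho^2\big),\qquad\rho=s-\tfrac52 .$$

The condition $q>\frac25$ means $\rho>0$. Then $k_s$ is smaller than the constant in the Hardy–Rellich inequality

$$\int_0^\infty\varphi''^2\ge\frac9{16}\int_0^\infty x^{-4}\varphi^2,\qquad\varphi(0)=\varphi'(0)=0.\tag{3.4}$$

**Lemma 8.** *If $\frac25<q<q_*$, there is $c_1>0$ such that $\mathcal E(\varphi)\ge c_1N_U(\varphi;\mathbb R)$ for all compactly supported $\varphi\in H^2(\mathbb R)$.*

*Proof.* Both sides scale in the same way, and $\mathcal E\ge0$ by (3.2). If the claim fails, there are $\varphi_k$ with $N_U(\varphi_k;\mathbb R)=1$ and $\mathcal E(\varphi_k)\to0$. Their energies on $(-\infty,0)$ are bounded, so

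$$|\varphi_k|\le C(1+x_+^{3/2}),\qquad|\varphi_k'|\le C(1+x_+^{1/2}).\tag{3.5}$$

Along a subsequence, $u_k=U+\varphi_k$ converges to some $u$, weakly in $H^2_{\rm loc}$ and in $C^1_{\rm loc}$. Since $\mathcal E\ge0$ and $\mathcal E(\varphi_k)\to0$, the limit is a minimizer.

We show that $u=U$. Let $p_k$ and $y_k$ be as in Lemma 5. By (3.2), $p_k\to0$ and $I(y_k)\to0$. Convexity gives

$$\tfrac1{18}\int(y_k'-Y')^2\le\tfrac12I(y_k)-I\big(\tfrac{y_k+Y}2\big)\le\tfrac12I(y_k)+Cp_k^\mu\to0 .$$

So $y_k\to Y$ locally uniformly. By (3.5), $u_k$ attains each large height exactly once. Hence $(u')^{3/2}=Y(u)$ for large $x$, that is, $u=U(\cdot-t)$ there.

Since $s-1>\frac32$, (3.5) forces $t=0$. Uniqueness for the Euler equation gives $u=U$ on $(0,\infty)$. On $(-\infty,0)$ the function $u$ has finite energy and zero data at the origin, so it vanishes by minimality.

Thus $\varphi_k\to0$ in $C^1_{\rm loc}$, and $\sup_{x\ge1}|\varphi_k|/U\to0$. Use weak convergence on $(0,1)$, and integration by parts and Taylor's formula on $(1,\infty)$. This gives

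$$\mathcal E(\varphi_k)=\frac12\int_{\mathbb R}\varphi_k''^2+\int_{-\infty}^0|\varphi_k|^q-\frac{k_s}2\int_1^\infty x^{-4}\varphi_k^2+o(1).$$

Subtracting the tangent line at $1$ and applying (3.4) gives $\int_1^\infty x^{-4}\varphi_k^2\le\frac{16}9\int\varphi_k''^2+o(1)$. As $k_s<\frac9{16}$, we get $\mathcal E(\varphi_k)\ge c'N_U(\varphi_k;\mathbb R)-o(1)$ with $c'>0$. This is a contradiction. ∎

*Proof of Theorem 3.* For compactly supported $\varphi\in H^2(\mathbb R^n)$, the energies of $U(x_n)+\varphi$ and $U(x_n)$ differ by

$$\int\mathcal E(\varphi(x',\cdot))\,dx'+\frac12\int\big(|D^2\varphi|^2-\varphi_{nn}^2\big).$$

Minimality and stability follow from (3.2) and Lemma 8.

If $q>q_*$, take $\varphi$ with $\mathcal E(\varphi)<0$. Multiply it by a function of $x'$ that equals one on a cube of side $\ell$ and falls to zero in a layer of unit width. The gain is of order $\ell^{n-1}$ and the loss is $O(\ell^{n-2})$. ∎

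## 4. Regularity at Flat Points

In this section $\frac25<q<q_*$. Hence $\frac52<s<2.76$ and $\gamma=1$. We write $\Gamma(u)=\partial\{u\ne0\}$.

**Theorem 4.** *Let $\frac25<q<q_*$. There is $\tau_0>0$ with the following property. If $u$ is a $\delta$-minimizer and*
$$\delta+\|u-U(x_n)\|_{L^2(B_1)}\le\tau_0,$$
*then in $B_{1/4}$*

$$\{u\ne0\}=\{x_n>\psi(x')\},\qquad\psi\in C^{1,1/5},\qquad u=c\,d^{\,s}\big(1+O(d^{1/5})\big),$$

*where $d=\operatorname{dist}(\cdot,\{u=0\})$. No assumption is made on the sign of $u$ or on its zero set.*

**Lemma 9.** *Let $\varphi\in H^2(B_{1/3})$ vanish for $x_n<0$ and satisfy $\Delta^2\varphi=k_sx_n^{-4}\varphi$ for $x_n>0$. There is an affine function $l(x')$, with coefficients bounded by $C\|\varphi\|_{H^2}$, such that*

$$|\varphi-l(x')U'(x_n)|\le C\|\varphi\|_{H^2}|x|^3\quad\text{in }B_{1/8}.$$

*Proof.* By (3.4), the form $\int|D^2\varphi|^2-k_sx_n^{-4}\varphi^2$ controls $\int|D^2\varphi|^2$ on $H_0^2(\{x_n>0\})$. The equation is invariant under translations in $x'$. Difference quotients therefore bound all tangential derivatives of $\varphi$ in $H^2(B_{1/4})$. So $x'\mapsto\varphi(x',\cdot)$ is smooth with values in $H^2(0,\frac18)$, and

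$$\partial_n^4\varphi-k_sx_n^{-4}\varphi=g:=-2\Delta'\varphi_{nn}-\Delta'^2\varphi,$$

where $g$ is smooth in $x'$ with values in $L^2(0,\frac18)$.

The indicial roots of this equation are $\frac32\pm\rho$ and $\frac32\pm\rho'$, where $\rho'=(\frac52-\rho^2)^{1/2}\in(\frac32,2)$. All four are below $\frac72$. So variation of constants from $0$ gives a particular solution of size $O(x_n^{7/2})$.

The two roots below $\frac32$ do not occur, because $\varphi=O(x_n^{3/2})$. Since $\frac32+\rho=s-1$ and $\frac32+\rho'>3$, we get $\varphi=b(x')x_n^{s-1}+O(x_n^3)$ with $b$ smooth. Expand $b$ to first order and use $s+1>3$. ∎

**Lemma 10.** *There are $\theta\in(0,\frac18)$, $\bar\tau>0$ and $C$ with the following property. Let $\tau\le\bar\tau$, and let $u$ be a $\tau^3$-minimizer with $0\in\Gamma(u)$. Suppose that $W=U(x\cdot\nu-t)$ satisfies $|t|\le2$ and $\|u-W\|_{L^2(B_1)}\le\tau$. Then there is $\tilde W=U(x\cdot\tilde\nu-\tilde t)$ with*

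$$|\tilde\nu-\nu|+|\tilde t-t|\le C\tau,\qquad|\tilde t|\le2\theta,\qquad\|(u-\tilde W)_{0,\theta}\|_{L^2(B_1)}\le\theta^{1/5}\tau .$$

*Proof.* Consider a sequence $u_k,W_k$ satisfying the hypotheses with $\tau_k\to0$. By Theorem 3 and Lemma 3,
$$N_{W_k}(u_k-W_k;B_{1/2})\le C\tau_k^2.$$
In particular $u_k-W_k\to0$ uniformly in $B_{1/2}$. It follows that $t_k\to0$. Otherwise, along a subsequence, $u_k$ would be positive at $0$, or would vanish near $0$ by Lemma 4.

After a rotation and a shift of size $o(1)$, we have $W_k=U(x_n)$. Along a subsequence, $\varphi_k=(u_k-U)/\tau_k$ converges to some $\varphi$, weakly in $H^2(B_{1/3})$ and uniformly, with $\|\varphi\|_{H^2}\le C$. On $\{x_n<0\}$ we have $\int|\varphi_k|^q\le C\tau_k^{2-q}$, so $\varphi=0$ there.

Use (2.1) with the perturbation $\tau_k\chi$, where $\chi\in C_c^\infty(B_{1/3}\cap\{x_n>0\})$, and divide by $\tau_k^2$. The error terms tend to zero. Taylor's formula shows that $\varphi$ minimizes $\int|D^2\varphi|^2-k_sx_n^{-4}\varphi^2$ under such perturbations. So Lemma 9 applies.

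With $l(x')=l_0+b\cdot x'$, choose $\tilde\nu_k$ parallel to $e_n+\tau_kb$, and $\tilde t_k=-\tau_kl_0$. Then $(\tilde W_k-U)/\tau_k\to lU'$ uniformly. Hence
$$\limsup_k\tau_k^{-1}\|(u_k-\tilde W_k)_{0,\theta}\|_{L^2(B_1)}\le C'\theta^{3-s},$$
with $C'$ independent of $\theta$. Since $3-s>\frac15$, we can fix $\theta$ with $C'\theta^{3-s}<\theta^{1/5}$. The conclusion then holds for large $k$, which proves the lemma by contradiction. ∎

*Proof of Theorem 4.* Let $x\in\Gamma(u)\cap B_{1/2}$. For small $\tau_0$, Lemma 10 applies to $u_{x,1/2}$ with $\tau=\tau_0^{1/3}$. It can be iterated, because $\theta\tau^3\le(\theta^{1/5}\tau)^3$. The normals converge geometrically to some $\nu_x$ with $|\nu_x-e_n|\le C\tau$, and the limiting hyperplane contains $x$. Using Lemma 3 to pass to the supremum norm, we get

$$\sup_{z\in B_r(x)}\big|u(z)-U((z-x)\cdot\nu_x)\big|\le C\tau r^{s+1/5},\qquad r\le\tfrac14.\tag{4.1}$$

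Comparing (4.1) at two nearby points $x,z\in\Gamma(u)$ gives

$$|\nu_x-\nu_z|\le C\tau|x-z|^{1/5},\qquad|(z-x)\cdot\nu_x|\le C\tau|x-z|^{6/5}.$$

For small $\tau_0$, Lemmas 3 and 4 show that in $B_{1/2}$ we have $u>0$ for $x_n>\frac1{32}$ and $u=0$ for $x_n<-\frac1{32}$. So each vertical line through $B_{1/4}$ meets $\Gamma(u)\cap B_{1/2}$, and by the last estimates it does so exactly once. The resulting graph is $C^{1,1/5}$. Finally, (4.1) at a nearest boundary point gives the expansion of $u$. ∎

## 5. Lipschitz Points and Oscillation

We return to arbitrary $q\in(0,1)$. In place of a monotonicity formula, we average over all scales and all horizontal translations.

**Proposition 1.** *Let $u\in C^2(\mathbb R^n)$ be a nonnegative minimizer with $|D^ju|\le C(x_n)_+^{s-j}$ for $j=0,1,2$. Suppose that $u^{q-1}$ is locally integrable in $\{x_n>0\}$, and that there*

$$-\Delta^2u\ge qu^{q-1}\quad\text{in the sense of distributions.}\tag{5.1}$$

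*Then $q<\frac23$, and some rescalings $u_{z_k,r_k}$ with $z_k\in\{x_n=0\}$ converge locally uniformly to $U(x_n)$.*

*Proof.* Fix nonzero smooth functions $\chi,\eta\ge0$, supported in $(-1,1)$ and in the unit ball of $\mathbb R^{n-1}$ respectively. Put
$$\phi_T=\chi(T^{-1}\log x_n)\,\eta(e^{-2T}x').$$
For a bounded function $G$, let $\langle G\rangle$ be the limit of the mean of $G$ with respect to $\phi_T\,dx/x_n$, as $T\to\infty$ along a fixed ultrafilter.

We have $x_n^j|D^j\phi_T|=O(1/T)$ for $j\ge1$. So terms containing derivatives of $\phi_T$ disappear in the limit. In particular, writing $\dot G=x_n\partial_nG$, we have $\langle\dot G\rangle=0$ whenever $G$ and $\dot G$ are bounded.

The following functions are bounded:

$$w=\frac u{x_n^s},\quad p=\frac{u_n}{x_n^{s-1}},\quad m=\frac{u_{nn}}{x_n^{s-2}},\quad g=\frac{\nabla'u}{x_n^{s-1}},\quad h=\frac{\nabla'u_n}{x_n^{s-2}},\quad H=\frac{D'^2u}{x_n^{s-2}}.$$

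*A lower bound.* Testing (5.1) with $x_n^{3-s}\phi_T$ and using Jensen's inequality gives
$$q\langle w\rangle^{q-1}\le s(s-1)(s-2)(3-s)\langle w\rangle.$$
Hence $s<3$, and $\langle w\rangle\ge c$ by (3.1).

*An upper bound.* Let $k=3-2s$. The energy is differentiable along the variations $(1+tx_n^k\phi_T)u$ and $u\big(x+\frac t{k+1}x_n^{k+1}\phi_Te_n\big)$. Stationarity gives, respectively,

$$\big\langle m^2+2|h|^2+|H|^2+2k(pm+g\cdot h)+k(k-1)wm+qw^q\big\rangle=0,$$

$$\big\langle 3m^2+2|h|^2-|H|^2+2k\,pm-2w^q\big\rangle=0 .$$

Add these identities, so that $H$ cancels. Substitute

$$p=\dot w+sw,\qquad m=\ddot w+(2s-1)\dot w+s(s-1)w,\qquad h=\dot g+(s-1)g,$$

and use $\langle w\dot w\rangle=\langle\dot w\ddot w\rangle=\langle g\cdot\dot g\rangle=0$ and $\langle w\ddot w\rangle=-\langle\dot w^2\rangle$. The result is

$$(2-q)\langle w^q\rangle=\big\langle4\ddot w^2+(22s-4s^2-14)\dot w^2+4|\dot g|^2+2(s-1)|g|^2\big\rangle+2s(s-1)(3-s)\langle w^2\rangle .$$

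All coefficients are positive for $2<s<3$, and the last one equals $(2-q)c^{q-2}$. Therefore $c^{q-2}\langle w^2\rangle\le\langle w^q\rangle\le\langle w^2\rangle^{q/2}$, that is, $\langle w^2\rangle\le c^2$.

*Conclusion.* The two bounds give $\langle(w-c)^2\rangle=0$. The mean $\langle\cdot\rangle$ is invariant under the maps $(x',x_n)\mapsto(x',0)+x_nz$, uniformly for $z$ in a compact set $Z\subset\{z_n>0\}$. So the function
$$x\mapsto\int_Z\big(w((x',0)+x_nz)-c\big)^2dz$$
has mean zero, and hence infimum zero. Exhaust the half-space by such sets $Z$, and use the bounds on $u$ and $\nabla u$. ∎

*Proof of Theorem 1, parts 1 and 3.* Let $u=\bar u/\kappa$. Near a Lipschitz point $u$ has one sign, say $u\ge0$. By Lemma 2, $|D^ju|\le Cd^{\,s-j}$ there for $j\le2$.

Let $x_0$ be a point at which the graph is differentiable, and rotate so that the normal there is $e_n$. Along a sequence $r\to0$, the functions $u_{x_0,r}$ converge in $C^2_{\rm loc}$ to a function $u_\infty$. It is a minimizer by (2.4), and it has the growth required in Proposition 1.

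Each compact subset of $\{x_n>0\}$ eventually lies in $\{u_{x_0,r}>0\}$. After rescaling, the right side of (2.2) is $O(r^{4-s})$. Fatou's lemma then gives (5.1) for $u_\infty$.

By Proposition 1, $q<\frac23$ and $U(x_n)$ is a limit of minimizers that are locally bounded in $C^2$. So it is a minimizer, and Theorem 3 gives $q\le q_*$. This proves part 1.

Now let $\frac25<q<q_*$. Some rescaling of $u_\infty$, centered on $\{x_n=0\}$, is within $\tau_0/2$ of $U(x_n)$. Theorem 4 applies to the same rescaling of $u_{x_0,r}$, for small $r$ in our sequence. Thus a fixed fraction of the graph in a ball $B_{Cr}(x_0)$ consists of regular points.

Hence $x_0$ is not a density point of the set of nonregular points of the graph. By the theorems of Rademacher and Lebesgue, that set is null. The regular points are relatively open by definition. ∎

*Proof of Theorem 1, part 2.* Here $s>3$, so $m=\Delta u$ is $C^1$. Suppose that $u\ge0$ near $x_0\in\Omega\cap\partial(\operatorname{supp}u)$; the other sign is symmetric. We have $u(x_0)=m(x_0)=0$. We claim that $m$ is superharmonic near $x_0$.

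By (2.2) this is true in $\{u>0\}$, since $u^{q-1}$ is large there. Near a zero of $u$ with $D^2u\ne0$, all zeros lie on a $C^2$ hypersurface $\{\partial_eu=0\}$. Such a hypersurface is removable for $C^1$ superharmonic functions, by the divergence theorem. There remains the closed set $Z=\{u=0,\ D^2u=0\}$. On $Z$, nonnegativity forces $D^3u=0$, so $m$ and $\nabla m$ vanish there.

If the claim fails, then $m-\Pi$ has a strict local minimum at some $x^*$, for a quadratic polynomial $\Pi$ with $\Delta\Pi>0$. We may assume that $D^2\Pi$ is invertible. For small $b\in\mathbb R^n$, the function $m-\Pi-b\cdot x$ has a local minimum at a point $x_b$ near $x^*$. This point must lie in $Z$, so $\nabla\Pi(x_b)=-b$. The points $x_b$ therefore fill a neighborhood of $x^*$, on which $m=0$. Then $\Pi$ has a local maximum, which contradicts $\Delta\Pi>0$.

By the claim, $\int_{B_r(x_0)}\Delta u\le0$ for small $r$. The spherical means of $u$ about $x_0$ are thus at most $u(x_0)=0$. So $u$ vanishes near $x_0$, contradicting $x_0\in\operatorname{supp}u$. ∎

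## 6. Optimal Controls with Regular Points

In this section $\frac25<q<q_*$.

**Lemma 11.** *Let $n=1$, and let $v$ be a $\delta$-minimizer with $\min\operatorname{supp}v=0$. Then $v_{0,r}\to\pm U$ locally uniformly along some sequence $r\to0$.*

*Proof.* By Lemmas 2 and 4, some sequence of rescalings converges to a minimizer $u$ on $\mathbb R$ with $\min\operatorname{supp}u=0$ and $|u^{(j)}|\le Cx_+^{s-j}$ for $j\le2$. Every positive zero of $u$ is simple. Otherwise $u$ could be replaced by $0$ to the left of it.

Suppose that $0<x_1<x_2$ are consecutive zeros, with $u>0$ between them, say. The function $u'-Y(u)^{2/3}$ changes sign on $(x_1,x_2)$. So at some $x_3\in(x_1,x_2)$, the pair $(u,u')$ agrees with that of a translate of $U$. By minimality, $u$ has no more energy on $(-\infty,x_3)$ than this translate. Gluing at $x_3$ and translating gives $\varphi$ with $\mathcal E(\varphi)\le0$ and $p=u'(x_1)>0$. This contradicts (3.2).

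Hence $u$ has at most one positive zero. A further blow-up at $0$ satisfies, up to sign, the hypotheses of Proposition 1. A diagonal sequence completes the proof. ∎

*Proof of Theorem 1, part 4.* *A penalized problem.* Consider $J(u)+\frac\beta{2\varepsilon^2}\|Ku\|_{L^2}^2$ on $H^2\cap H_0^1(\Omega)$. A minimizer $\bar u$ of this functional solves (P) with $M=\|K\bar u\|_{L^2}$. Every other solution of that problem is then also a minimizer of the penalized functional. For these controls, $\kappa=1$ in Lemma 1.

After division by $\beta$, and up to a constant, the functional is

$$\int_\Omega\big(\tfrac12|\Delta u|^2+|u|^q-gu\big)+\mathcal Q(u),\qquad g=\beta^{-1}S(y_d-Sf).$$

Here $\mathcal Q$ is a quadratic form with $0\le\mathcal Q(u)\le C\|u\|_{H^1}^2$. Every $g\in C_c^\infty(\Omega)$ arises from some $y_d\in L^2(\Omega)$. Since $\Omega$ is convex, $\int|\Delta u|^2\ge\int|D^2u|^2$ [12, Chapter 3].

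*A one-dimensional model.* For $\chi\in C_c^\infty(-1,1)$ and $\ell\ge1$, let $e_\ell$ be the minimum of

$$\int_{-\ell}^\ell\tfrac12v''^2+|v|^q-\chi v''\tag{6.1}$$

over $H^2(-\ell,\ell)$. By lower semicontinuity, $e_\ell$ increases to the minimum $e_\infty$ on $\mathbb R$. This is also the infimum over compactly supported functions. Fix $\chi$ with $e_\infty<0$, for instance a large multiple of the second derivative of a bump function.

*Choice of the data.* Assume $0\in\Omega$. Let $\eta_\ell(x')$ be a cutoff that equals one on $(-\ell,\ell)^{n-1}$ and falls to zero in a layer of unit width. Take
$$g(x)=r^{s-4}\chi''(x_n/r)\,\eta_\ell(x'/r),$$
where $r=r(\ell)\to0$ sufficiently fast. Let $v_\ell=\bar u_{0,r}$, for any minimizer $\bar u$.

After rescaling, $\mathcal Q$ carries a factor $O(r^2)$. Competitors of the form $v(x_n)\eta_\ell(x')$ show that the rescaled minimum is at most $(2\ell)^{n-1}(e_\infty+o(1))$.

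For a lower bound, slice along vertical lines. The lines through the layer contribute at least $-C\ell^{n-2}$, and the lines outside contribute a nonnegative amount. Let $e_\ell(x')\ge e_\ell$ be the value of (6.1) at $v_\ell(x',\cdot)$. It follows that the nonnegative function

$$e_\ell(x')-e_\ell+\frac12\int_{-\ell}^\ell|\nabla\nabla'v_\ell|^2dx_n$$

has mean $o(1)$ over $(-\ell,\ell)^{n-1}$. Translate in $x'$ to suitable centers whose distance from the boundary of the cube tends to infinity. Then this function tends to zero in $L^1_{\rm loc}$.

Along a subsequence, $v_\ell$ converges weakly in $H^2_{\rm loc}$ to a function $v(x_n)+b\cdot x'$. The $q$-th power of its modulus is integrable over vertical cylinders, so $b=0$. By lower semicontinuity, $v$ minimizes (6.1) on $\mathbb R$. It is nonzero because $e_\infty<0$, and it has compact support by Lemma 4. By Lemma 11, it is close to $\pm U$ at arbitrarily small scales about the left end of its support.

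The functions $v_\ell$ satisfy (2.1) on balls of radius $\varrho\le1$ with $\delta=C$ and $\omega=C\varrho$, uniformly in $\ell$. Indeed, their forcing is bounded by $\|\chi''\|_\infty$, and the contribution of $\mathcal Q$ vanishes as $r\to0$. So Theorem 4 applies at a fixed small scale, for large $\ell$ in the subsequence.

Since the minimizers were arbitrary, for large $\ell$ all of them have regular points. This gives one pair $(y_d,M)$ with the required property.

*Openness.* Let $\bar u_k$ solve (P) for data converging to $(y_d,M)$. Along a subsequence, $K\bar u_k\rightharpoonup K\bar u$, where $\bar u$ solves the limit problem. Since $\|K\bar u\|_{L^2}=M$, the convergence is strong.

Hence the constants $\kappa$ of Lemma 1 converge, and (2.4) holds uniformly in $k$. At one of the regular points found above, $\pm\bar u$ satisfies the hypothesis of Theorem 4 with $\tau_0/2$ at all small scales. Thus $\bar u_k$ has regular points for large $k$. It follows that the property holds in a neighborhood of $(y_d,M)$. ∎

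## 7. Conclusions

In the admissible class of [16], the exponent decides whether the active set of an optimal control can have a Lipschitz boundary. This is impossible for $q>q_*$. For $2/5<q<q_*$, regular pieces of boundary occur on convex domains and persist under perturbation of the data. The threshold compares two one-dimensional quantities, the energy $D$ saved by an overshoot and its cost $V$. In the notation $q=1/p$ of [16], the exponents $p=1.2$ and $p=1.5$ tested there lie above $q_*$, while $p=2$ lies below it.

Several questions remain open.

- We make no claim at $q=q_*$.
- For $q\le2/5$ we proved only that half-space solutions are minimizers. The proof of Lemma 8 needs $s>5/2$, and a flatness theorem in that range would have to follow the position of the boundary.
- For $q<q_*$ we have not shown that every optimal control with a free boundary has flat points.
- For $q_*<q\le2/3$ we excluded Lipschitz points, but we have not shown that the control must change sign.
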